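Claude

*Autonomous unpublished manuscript*

Research article

# Survivorship bias of maximum likelihood estimation for sub-fractional Vasicek model

**Abstract:** We determine what the maximum likelihood estimators in the sub-fractional Vasicek model estimate when the record has been selected for staying positive. The estimator of the intercept diverges along an explicit curve which does not depend on the true intercept. The estimators of the speed of mean reversion remain consistent, and they keep their usual normal limit if and only if $H>3/4$. For $H\le 3/4$ we find their bias. The proofs use an expansion of the logarithm of the probability of a positive record with error $o(T^{2-2H})$.

**Keywords and phrases:** Sub-fractional Vasicek model; maximum likelihood estimation; survivorship bias; persistence probability; entropic repulsion.

**MSC 2020:** Primary 62M09, Secondary 60G22, 60G70.

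## 1 Introduction

Likelihood methods for linear equations with fractional noise were developed by Kleptsyna and Le Breton [12]. They were applied to the fractional Vasicek model by Lohvinenko and Ralchenko [15] and Tanaka et al. [18]. Sub-fractional Brownian motion (sub-fBm), introduced by Bojdecki et al. [2], is a related Gaussian process with non-stationary increments. Using the calculus of Tudor [19], Prakasa Rao [17] derived the maximum likelihood estimators (MLEs) of $\alpha$ and $\beta$ in the model
$$dX_t=(\alpha-\beta X_t)\,dt+d\zeta_t,\qquad X_0=x_0,\quad 0\le t\le T,\tag{1.1}$$
where $\zeta$ is a sub-fBm with known index $H\in(\frac12,1)$. We write $\hat\alpha_T$ and $\hat\beta_T$ for the MLEs when the other parameter is known, and $(\tilde\alpha_T,\tilde\beta_T)$ for the joint MLE.

Like the original model of Vasicek [20], (1.1) produces negative rates. Suppose that only records which stayed positive reach the statistician. What do the MLEs estimate then? The effect of conditioning on survival in diffusion models of prices was studied by Brown et al. [5]. We have not found the question treated for likelihood estimators under long memory.

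The probability that a Gaussian process stays positive has a large literature. For the stationary fractional Ornstein–Uhlenbeck process, Dembo and Mukherjee [8] showed that its logarithm has order $T^{2-2H}\log T$. Feldheim et al. [10] obtained the leading constant, and the leading order of the conditioned path, for stationary fields with a spectral singularity. This extends the work of Bolthausen et al. [3] on the lattice free field. Finer asymptotics for the free field are studied by Fels et al. [11] and Li and Shi [14]. These results do not cover (1.1), whose non-stationarity persists at the scale $T$. They also do not describe the quadratic statistics that enter the MLE of $\beta$.

We prove the following, for an explicit function $a_T$ of order $\sqrt{\log T}$ which does not depend on $\alpha$ or $x_0$. Let $w_T=\lambda_HT^{2-2H}$ be the Fisher information for $\alpha$, and put $\varepsilon_T=a_T^2w_T/T$. Then
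$$-\log P(X>0\text{ on }[0,T])=\tfrac12 w_T\big[(a_T-\alpha)^2+\Gamma(2H+1)\beta^{2-2H}+o(1)\big].$$
Conditionally on this event:

* $\hat\alpha_T$ and $\tilde\alpha_T$ equal $a_T+o_P(1/\sqrt{\log T})$.
* If $H>\frac34$, then $\sqrt T(\hat\beta_T-\beta)$ and $\sqrt T(\tilde\beta_T-\beta)$ converge in law to $N(0,2\beta)$.
* If $H\le\frac34$, then $\tilde\beta_T-\beta\sim2H\varepsilon_T$ and $\hat\beta_T-\beta\sim-(2-2H)\varepsilon_T$ in probability, and $\sqrt T\varepsilon_T\to\infty$.

Sections 2 and 3 put the likelihood in a tractable form. Section 4 treats the probability of a positive record, and Section 5 treats the estimators.

## 2 Sub-fractional Brownian motion

Throughout, $\frac12<H<1$ and $\delta=H-\frac12$. Limits are taken as $T\to\infty$, and $C$ denotes constants independent of $T$. Norms and inner products are those of $L^2(0,T)$.

The sub-fBm is the centered Gaussian process with covariance $t^{2H}+s^{2H}-\frac12[(t+s)^{2H}+|t-s|^{2H}]$. Its noise has the covariance density
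$$c(t,s)=f(t-s)-f(t+s)\ge0,\qquad f(t)=H(2H-1)|t|^{2H-2}.$$
Let $\mathcal C$ be the integral operator on $(0,T)$ with kernel $c$. Put
$$\kappa^2=2^{1-2H}\Gamma(2H+1)\sin\pi H,\qquad l(t,s)=\frac{2\kappa}{\Gamma(\delta)}s^{1-\delta}(t^2-s^2)^{\delta-1}\quad(s<t).$$
Let $L$ be the Volterra operator with kernel $l$. It is bounded, and it is injective because it is an Abel transform in the variable $t^2$. By Dzhaparidze and van Zanten [9] (cf. [19]), we may write
$$\zeta_t=\int_0^t\Big(\int_s^tl(x,s)\,dx\Big)dW_s\tag{2.1}$$
for a standard Brownian motion $W$. Equivalently, $\mathcal C=LL^*$. The beta integral gives
$$Lt^z=\kappa\,\frac{\Gamma((z+2-\delta)/2)}{\Gamma((z+2+\delta)/2)}\,t^{z+\delta}.\tag{2.2}$$
Hence $L\phi=1$ for $\phi(t)=d_Ht^{-\delta}$, where $d_H=1/(\kappa\Gamma(1-\delta))$. The fundamental martingale is $M_T=\int_0^T\phi\,dW$. Its variance is
$$w_T=\|\phi\|^2=\lambda_HT^{2-2H},\qquad \lambda_H=d_H^2/(2-2H).$$

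For $0<x<1$ define
$$\rho(x)=(2-2H)\,x\Big[(1-x^2)^{-\delta}+\int_x^1(y^2-x^2)^{-\delta}y^{-2}dy\Big],\qquad \mathcal E_H=\int_0^1\rho\log\rho .$$
The function $\rho$ is continuous, tends to infinity at both endpoints, and satisfies
$$2-2H\le\rho(x)\le C\big(x^{-2\delta}+(1-x)^{-\delta}\big).\tag{2.3}$$

**Lemma 2.1:** *The function $\rho$ is a probability density, and $k_T(t)=(w_T/T)\rho(t/T)$ satisfies $\mathcal Ck_T=1$. For each polynomial $g$ there is a function $\nu_g$ with $\mathcal C\nu_g(t)=g(t/T)$ and $|\nu_g|\le C_gk_T$.*

**Proof:** By scaling, take $T=1$. For integers $j\ge0$ let
$$v_j(x)=x\Big[(1-x^2)^{-\delta}+(1-j)\int_x^1(y^2-x^2)^{-\delta}y^{j-2}dy\Big].$$
Then $|v_j|\le(j+1)v_0$. The identity $\int_s^y2x(x^2-s^2)^{\delta-1}(y^2-x^2)^{-\delta}dx=\Gamma(\delta)\Gamma(1-\delta)$ gives $L^*v_j(s)=s^{j-\delta}/d_H$. By (2.2), $\mathcal Cv_j$ is a positive multiple of $t^j$. Finally $k_1=d_H^2v_0$, so $L^*k_1=\phi$, $\mathcal Ck_1=1$ and $\int k_1=\int k_1L\phi=\lambda_H$. ∎

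Let $\mathcal Ig(t)=\int_0^tg$. We next compute $L^{-1}\mathcal IL$; the corresponding step for fractional Brownian motion is in [12]. Put
$$\Phi(y)=\frac2\pi\int_0^y\frac{e^{-\delta x}\,e^{-(1-\delta)(y-x)}}{\sqrt{(1-e^{-2x})(1-e^{-2(y-x)})}}\,dx,\qquad Kg(t)=\int_0^t\Phi\Big(\log\frac ts\Big)g(s)\,ds .$$
The function $\Phi$ is bounded, continuous and integrable, with $\Phi(0+)=1$. For $\beta>0$ let
$$B=(\mathrm{Id}+\beta K)^{-1},\qquad R=KB,\qquad A=R+R^*.$$
By the Neumann series, $R$ is a Volterra operator with a bounded kernel $R(t,s)$.

**Lemma 2.2:** *We have $LK=\mathcal IL$ and $\|R\|\le1/\beta$. The operator $A$ is of trace class, and*
$$A\ge2\beta R^*R,\qquad \tfrac12\operatorname{tr}A^2=\operatorname{tr}R^*R\le \frac T{2\beta}.\tag{2.4}$$
*Moreover $\operatorname{tr}R^*R\sim T/(2\beta)$ and $\|\beta R\phi-\phi\|^2=o(w_T)$.*

**Proof:** Since $\Phi$ is a convolution, its Laplace transform is a product of two beta integrals:
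$$\widehat\Phi(p)=\frac{\Gamma(\frac{p+\delta}2)\,\Gamma(\frac{p+1-\delta}2)}{2\,\Gamma(\frac{p+1+\delta}2)\,\Gamma(\frac{p+2-\delta}2)}.$$
As $Kt^z=\widehat\Phi(z+1)t^{z+1}$, formula (2.2) gives $LK=\mathcal IL$ on polynomials, and hence on $L^2$. The reflection formula gives
$$\operatorname{Re}\widehat\Phi(i\lambda)=\frac{\sin\pi\delta}{4\pi^2}\Big|\Gamma\Big(\frac{\delta+i\lambda}2\Big)\Gamma\Big(\frac{1-\delta+i\lambda}2\Big)\Big|^2>0 .$$
Thus $\Phi(|y|)$ is a characteristic function, and the kernel of $K+K^*$ is an average of the kernels $t^{i\lambda}s^{-i\lambda}$. Consequently $K+K^*\ge0$ and $\operatorname{tr}(K+K^*)=T$.

It follows that $\|g+\beta Kg\|^2\ge\|g\|^2+\beta^2\|Kg\|^2$, so $B$ and $\beta R$ are contractions. Also
$$A=2\beta R^*R+B^*(K+K^*)B.\tag{2.5}$$
A product of two Volterra operators with bounded kernels has trace zero. Hence $\operatorname{tr}R^2=0$, and $R=K-\beta KR$ gives $\operatorname{tr}A=T$. This proves (2.4).

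Under the unitary rescaling to $(0,1)$, $K$ becomes $TK_1$, where $K_1$ is the operator for $T=1$. The operator $B$ becomes $B_T=(\mathrm{Id}+\beta TK_1)^{-1}$. The range of $K_1$ contains $t,t^2,\dots$, so it is dense. If $K_1g=0$, positivity gives $(K_1+K_1^*)g=0$, so $K_1^*g=0$ and $g=0$. Thus $K_1^*$ has dense range as well.

Since $\|B_TK_1\|\le1/(\beta T)$, the contractions $B_T$ and $B_T^*$ tend strongly to zero. The last term in (2.5) therefore has trace
$$T\|B_T^*(K_1+K_1^*)^{1/2}\|_{HS}^2=o(T).$$
Finally, $\phi-\beta R\phi=B\phi$, and the rescaled $\phi/\|\phi\|$ does not depend on $T$. ∎

## 3 Sub-fractional Vasicek model

Fix $x_0>0$, $\beta>0$ and $\alpha\in\mathbb R$. The solution of (1.1) is $X=m_\alpha+U$, where
$$m_\alpha(t)=x_0e^{-\beta t}+\frac\alpha\beta(1-e^{-\beta t}),\qquad U_t=\int_0^te^{-\beta(t-s)}d\zeta_s .$$
Its covariance is
$$\operatorname{Cov}(U_t,U_{t'})=\int_0^t\!\!\int_0^{t'}e^{-\beta(t-x)-\beta(t'-y)}c(x,y)\,dy\,dx\ge0.\tag{3.1}$$
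Define
$$Q_t=\mu(t)+\int_0^tR(t,s)\,dW_s,\qquad \mu=x_0\phi+(\alpha-\beta x_0)R\phi .$$
Note that $\|\mu\|^2=O(w_T)$. Lemma 2.2 gives $LR+\beta\mathcal ILR=\mathcal IL$. By (2.1) and the stochastic Fubini theorem, $LQ$ solves (1.1). Hence $Q=L^{-1}X$ is a functional of the observed path. In the notation of [17], $Q=\phi P_H$.

Put
$$\Delta=-\int_0^TQ\,dW,\qquad S=\|Q\|^2,\qquad J=\langle Q,\phi\rangle .$$
Since $Q$ is an adapted Gaussian element of $L^2(0,T)$, Girsanov's theorem applies and gives
$$\frac{dP_{\alpha+s,\beta+t}}{dP_{\alpha,\beta}}=\exp\Big(sM_T+t\Delta-\tfrac12\big(s^2w_T-2stJ+t^2S\big)\Big).\tag{3.2}$$
Maximizing, we get the estimators of [17, Theorems 3.1–3.3] in the form
$$\hat\alpha_T-\alpha=\frac{M_T}{w_T},\qquad \hat\beta_T-\beta=\frac\Delta S,\tag{3.3}$$
$$\tilde\beta_T-\beta=\frac{\Delta+M_TJ/w_T}{S-J^2/w_T},\qquad \tilde\alpha_T=\hat\alpha_T+(\tilde\beta_T-\beta)\frac J{w_T}.\tag{3.4}$$
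Without conditioning, Lemma 2.2 gives $ES\sim T/(2\beta)$, $\operatorname{Var}S=O(T)$ and $J=O_P(w_T)$. The martingale central limit theorem then gives the limit $N(0,2\beta)$ for both estimators of $\beta$. This is the benchmark for Section 5.

Let
$$\Omega_T=\{X_t>0,\ 0\le t\le T\},\qquad p_T(\alpha,\beta)=P_{\alpha,\beta}(\Omega_T)>0 .$$
We write $P^+$, $E^+$ and $\operatorname{Var}^+$ for probability, expectation and variance given $\Omega_T$. Define $\bar\xi\in L^2(0,T)$ and an operator $\Sigma\ge0$ by
$$E^+\!\int_0^T g\,dW=\langle\bar\xi,g\rangle,\qquad \operatorname{Var}^+\!\int_0^T g\,dW=\langle\Sigma g,g\rangle .$$

The variance inequality below is that of Cordero-Erausquin, Fradelizi and Maurey [7], with the mean of the gradient retained. We include their short argument.

**Lemma 3.1:** *We have $\|\bar\xi\|^2\le-2\log p_T$. If $F$ is a sum of Wiener chaoses of order at most two, with Malliavin gradient $\nabla F$, then*
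$$\operatorname{Var}^+F\le\|E^+\nabla F\|^2+\tfrac12E^+\|\nabla F-E^+\nabla F\|^2\le E^+\|\nabla F\|^2.\tag{3.5}$$
*In particular $\Sigma\le\mathrm{Id}$.*

**Proof:** Jensen's inequality gives $e^{\|\bar\xi\|^2}\le E^+\exp\int\bar\xi\,dW\le e^{\|\bar\xi\|^2/2}/p_T$. This is the first claim.

Since $P^+\le P/p_T$, it suffices to prove (3.5) for polynomials in finitely many orthonormal Wiener integrals. Positive paths form a convex set, and Gaussian measures are log-concave [1]. So under $P^+$ these integrals have a bounded log-concave density with respect to the standard Gaussian measure. After smoothing by the Ornstein–Uhlenbeck semigroup, we may assume that their law is $e^{-\mathcal V}dx$, with $\mathcal V$ smooth and $\nabla^2\mathcal V\ge\mathrm{Id}$.

Let $E$ refer to this law, and put $\mathcal Lv=\operatorname{div}\nabla v-\nabla\mathcal V\cdot\nabla v$. The functions $\mathcal Lv$, $v\in C_c^\infty$, are dense in the centered subspace of $L^2$ [7]. Hence
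$$\operatorname{Var}F=\sup_v\big[2E(\nabla F\cdot\nabla v)-E(\mathcal Lv)^2\big].$$
Bochner's identity and the Poincaré inequality with constant one [4] give
$$E(\mathcal Lv)^2\ge E|\nabla v|^2+E|\nabla^2v|^2\ge|E\nabla v|^2+2E|\nabla v-E\nabla v|^2 .$$
Maximizing separately over the mean and the centered part of $\nabla v$ proves (3.5). ∎

## 4 Probability of a positive record

We use four standard facts about a continuous centered Gaussian process $Z$ (see [1], [13]).

* **(G1)** If the covariance is nonnegative, the probability of staying above given barriers on several sets is at least the product of the separate probabilities (Slepian's inequality).
* **(G2)** If $F=\sup Z$ and $s^2=\sup\operatorname{Var}Z$, then $Ee^{x(F-EF)}\le e^{x^2s^2/2}$.
* **(G3)** For a symmetric set $D$ and a Cameron–Martin element $h$ with norm $|h|$, we have $P(Z-h\in D)\ge e^{-|h|^2/2}P(Z\in D)$.
* **(G4)** If $\operatorname{Var}Z_t\le C$, and $E(Z_t-Z_s)^2\le C|t-s|^{2H}$ for $|t-s|\le1$, then $P(\sup_{[0,T]}|Z|>C'\sqrt{\log T}+x)\le C'e^{-x^2/C'}$ for $T\ge2$ and $x\ge0$.

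Let $V$ be the stationary fractional Ornstein–Uhlenbeck process with speed $\beta$ [6]. Its noise has covariance density $f(t-s)$. Put
$$\sigma^2=\operatorname{Var}V_0=H\Gamma(2H)\beta^{-2H},\qquad \gamma=\beta\sigma,\qquad N=\gamma^2w_T .$$
By (3.1), $\operatorname{Var}U_t\le\sigma^2$. The correlation of $V$ is $1-|t|^{2H}/(2\sigma^2)+o(|t|^{2H})$ near zero. It is less than one elsewhere and vanishes at infinity. Pickands' theorem ([16]; [13, Theorem 12.2.9]) therefore states that, for fixed $h>0$ and $v\to\infty$,
$$P\Big(\sup_{[0,h]}V>\sigma v\Big)\sim h\,r(v),\qquad r(v)=\frac{\mathcal P_{2H}}{\sqrt{2\pi}\,(2\sigma^2)^{1/(2H)}}\,v^{1/H-1}e^{-v^2/2}.\tag{4.1}$$
Here $\mathcal P_{2H}=\lim_{x\to\infty}x^{-1}E\exp\sup_{0\le t\le x}(\sqrt2W^H_t-t^{2H})$ is Pickands' constant, and $W^H$ is a fractional Brownian motion.

For large $T$, let $u=u_T$ be the largest solution of $Tr(u)=N$, and define
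$$a_T=\gamma\,(u-\mathcal E_H/u).$$
With $s_T=(4H-2)\log(\beta T)$, taking logarithms gives $u^2\sim s_T$ and
$$\frac{a_T^2}{\gamma^2}=s_T+\Big(\frac1H-1\Big)\log s_T+\log\frac{2\mathcal P_{2H}^2}{\pi\lambda_H^2\Gamma(2H+1)^{2+1/H}}-2\mathcal E_H+o(1).\tag{4.2}$$

**Splitting the noise.** As in [3], we shall condition on a slowly varying part for the upper bound, and use a shift for the lower bound. Let $\vartheta<1$ be the largest correlation of $V$ at lags at least one. Put
$$\eta=(2H-1)(1-\vartheta)/8,\qquad \ell=T^\eta,\qquad n=\ell^2 .$$
Split $f(t)=\int_0^\infty(x-|t|)_+f''(x)\,dx$ as $f_1+f_2$, integrating over $x\le\ell$ and $x>\ell$ respectively. Both parts are nonnegative, positive definite and nonincreasing in $|t|$. The function $f_1$ vanishes outside $[-\ell,\ell]$, and $f_2\le C\ell^{2H-2}$.

The kernels $f_i(t-s)-f_i(t+s)$ are therefore nonnegative covariance densities. Call the associated operators $\mathcal C_1$ and $\mathcal C_2$. Accordingly, we realize $U=U'+G$ with independent summands, where $U'$ is driven by the first noise and $G$ by the second. Fact (G4) applies to $U$, $U'$ and $\ell^{1-H}G$.

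The process
$$Y_t=U'_t-e^{-\beta\ell}U'_{t-\ell},\qquad t\ge2\ell,$$
depends only on the first noise in $[t-\ell,t]$. It is stationary, and its covariance is nonnegative and vanishes at lags at least $2\ell$. By (G4), for large $T$,
$$P(\mathcal B)\le e^{-T},\qquad\text{where }\ \mathcal B=\Big\{\sup_{[2\ell,T]}|U'-Y|>\sigma u^{-2}\Big\}.\tag{4.3}$$
Let $q(v)$ be the probability that $Y$ exceeds $\sigma v$ somewhere in a given interval of length $n$.

**Lemma 4.1:** *Uniformly for $|y|\le\sqrt u$, we have $q(u+y/u)\sim (nN/T)\,e^{-y}$.*

**Proof:** Let $|v-u|\le1$. A union bound and (4.1) give $P(\sup_{[0,n]}V>\sigma v)\le(1+o(1))nr(v)$.

For the reverse bound, place intervals of fixed length $h$ in $[0,n]$, separated by unit gaps. Apply (G2) to $V_s+V_t$. The probability of exceedances in two given intervals is then at most $\exp(-(v-C_h)^2/(1+\vartheta))$. The sum over all pairs, divided by $nr(v)$, is at most
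$$T^{2\eta-(2H-1)(1-\vartheta)/(1+\vartheta)+o(1)}\to0 .$$
Bonferroni's inequality, followed by $h\to\infty$, gives $P(\sup_{[0,n]}V>\sigma v)\sim nr(v)$.

Now split $V=V'+V''$ according to $f=f_1+f_2$. The process $V'_t-e^{-\beta\ell}V'_{t-\ell}$ has the law of $Y$. By (G4), it is within $\sigma u^{-2}$ of $V$ on $[0,n]$, except with probability smaller than every power of $1/T$. It remains to note that $r(u+y/u\pm u^{-2})\sim r(u)e^{-y}$. ∎

For use in Section 5 we allow the intercept to depend on $T$. Put
$$\chi(b)=b(1-\log b-\mathcal E_H).$$

**Theorem 4.2:** *Fix $x_0>0$ and $\beta>0$. If $1-\alpha_T/(\gamma u)\to b_0\in(0,\infty)$, then*
$$-\log p_T(\alpha_T,\beta)=\tfrac12w_T(\gamma u-\alpha_T)^2+N\chi(b_0)+o(N).\tag{4.4}$$
*In particular, for fixed $\alpha$,*
$$-\log p_T(\alpha,\beta)=\tfrac12w_T\big[(a_T-\alpha)^2+2\gamma^2+o(1)\big].\tag{4.5}$$

**Proof:** Write $\alpha=\alpha_T$ and $b=1-\alpha/(\gamma u)$. Then $\alpha/\beta=\sigma u(1-b)$, and the first term on the right of (4.4) is $\frac12Nb^2u^2$.

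*Step 1: a variance bound.* Put $n'=n+2\ell$ and $\tau=3/(2-2H)$. Consider those intervals $I'_j=[jn',(j+1)n']$ which lie in $[Tu^{-\tau},T(1-u^{-\tau})]$. Let $I_j$ be the initial part of $I_j'$ of length $n$, and set
$$\rho_j=\frac1{w_T}\int_{I'_j}k_T,\qquad \bar\rho_j=\frac{T\rho_j}{n'} .$$
By (2.3) and Jensen's inequality,
$$\sum_j\rho_j=1-O(u^{-3}),\qquad 2-2H\le\bar\rho_j\le Cu^\tau,\qquad \sum_j\rho_j\log\bar\rho_j\le\mathcal E_H+o(1).\tag{4.6}$$
We claim that, uniformly over all choices of $t_j\in I_j$,
$$\sum_{i,j}\rho_i\rho_j\operatorname{Cov}(U_{t_i},U_{t_j})\le\frac{1+C/\ell}{\beta^2w_T}.\tag{4.7}$$
Pairs $I_i',I_j'$ at distance at most $\ell^3$ contribute at most $Cu^\tau\ell^3/T$. This is $O(T^{2H-2}/\ell)$, because $4\eta<2H-1$.

For the other pairs, restrict (3.1) to $x\ge t_i-\ell$ and $y\ge t_j-\ell$, at a cost $O(e^{-\beta\ell})$. Since $|\nabla c(x,y)|\le C|x-y|^{2H-3}$, we obtain, for all $s\in I'_i$ and $t\in I'_j$,
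$$\operatorname{Cov}(U_{t_i},U_{t_j})\le\beta^{-2}c(s,t)+C\ell^{-1}|s-t|^{2H-2}+Ce^{-\beta\ell}.$$
Integrate against $k_T(s)k_T(t)/w_T^2$ and sum. Lemma 2.1 gives $\int k_T\,\mathcal Ck_T=w_T$, and (2.3) gives $\iint|x-y|^{2H-2}\rho(x)\rho(y)\,dx\,dy<\infty$. This proves (4.7).

*Step 2: the upper bound on $p_T$.* Put
$$z_j=2u^{-2}+\sigma^{-1}\sup_{I_j}\max(G,0),\qquad y_j=uz_j-bu^2\ge-bu^2 .$$
For large $T$ we have $m_\alpha\le\alpha/\beta+\sigma u^{-2}$ on every $I_j$. Thus $\sup_{I_j}(-Y)\le\sigma(u+y_j/u)$ on $\Omega_T\setminus\mathcal B$. The restrictions of $Y$ to the $I_j$ are independent of each other and of $G$. Therefore
$$p_T\le e^{-T}+E\exp\Big(-\sum_jq(u+y_j/u)\Big).\tag{4.8}$$

Let $\theta=b\bar\rho_j$. Uniformly in $j$ and $y\ge-bu^2$,
$$\frac T{n'N}\,q(u+y/u)+\theta y\ge\theta\big(1-\log\theta-o(1)\big).\tag{4.9}$$
To see this, distinguish three ranges.

* If $|y|\le\sqrt u$, use Lemma 4.1 and $\min_y(xe^{-y}+\theta y)=\theta(1-\log\theta+\log x)$.
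* If $y>\sqrt u$, the term $\theta y$ alone suffices, as $\theta$ is bounded below.
* If $y<-\sqrt u$, the first term is at least $\frac12e^{\sqrt u}$ by monotonicity. All the other terms are bounded by a power of $u$.

Insert (4.9) in (4.8) and use (4.6). With $F=\sum_j\rho_jz_j$, we get
$$p_T\le e^{-T}+\exp\big(-Nb^2u^2-N\chi(b)+o(N)\big)\,Ee^{NbuF}.$$
By (G4), $EF=O(u^{-2})$. Up to an additive constant, $F$ is the supremum of $\sigma^{-1}\sum_j\rho_j\epsilon_jG_{t_j}$ over $t_j\in I_j$ and $\epsilon_j\in\{0,1\}$. The covariance of $G$ lies pointwise between zero and that of $U$. So by (4.7) these variables have variance at most $(1+C/\ell)/N$. Now (G2) gives $Ee^{NbuF}\le\exp(\frac12Nb^2u^2+o(N))$. Since $Nu^2=o(T)$, this is the required upper bound.

*Step 3: the lower bound on $p_T$.* By (G1),
$$p_T\ge P(\Omega_n)\,P(X>0\text{ on }[n,T]).$$
For the first factor put $\alpha'=u^2$. The symmetric event $\{|U|<m_{\alpha'}\text{ on }[0,n]\}$ has probability tending to one. This follows from continuity of $U$ at zero, from $x_0>0$, and from (G4). On $[0,n]$, the shift $m_{\alpha'}-m_\alpha=(\alpha'-\alpha)LR\phi$ has squared Cameron–Martin norm at most $(\alpha'-\alpha)^2w_n=o(N)$. So $P(\Omega_n)=e^{-o(N)}$ by (G3).

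For the second factor fix a polynomial $g$ and put $\nu=\gamma buk_T+\gamma u^{-1}\nu_g$. For large $T$, Lemma 2.1 gives $0\le\nu\le Cuk_T$ and
$$\int\nu\,\mathcal C_2\nu\le\int\nu\,\mathcal C\nu=N\Big(b^2u^2+2b\int_0^1\rho g+o(1)\Big).\tag{4.10}$$
The function $h(t)=\int_0^te^{-\beta(t-s)}\mathcal C_2\nu(s)\,ds$ is a Cameron–Martin element for $G$, with squared norm bounded by (4.10).

We have $0\le\mathcal C_2\nu\le Cu$ everywhere. For $t\ge n/2$, (2.3) gives
$$\mathcal C_1\nu(t)\le Cu\int_{|s-t|\le\ell,\ s<T}|t-s|^{2\delta-1}\big(s^{-2\delta}+T^{-\delta}(T-s)^{-\delta}\big)ds\le Cu\Big[\Big(\frac\ell n\Big)^{2\delta}+\Big(\frac\ell T\Big)^{\delta}\Big],$$
which is $o(1/u)$. Since $\mathcal C_2\nu=\mathcal C\nu-\mathcal C_1\nu$, it follows that, uniformly on $[n,T]$,
$$m_\alpha(t)+h(t)=\sigma\Big(u+\frac{g(t/T)+o(1)}u\Big).$$

Consequently, for a suitable deterministic $\epsilon=\epsilon(T)\to0$, the path $X$ is positive on $[n,T]$ whenever $\mathcal B$ fails and both of the following independent events occur:
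$$\Big\{\sup_{[0,T]}|G-h|\le\sigma u^{-2}\Big\},\qquad \bigcap_{1\le j\le T/n}\Big\{\sup_{[jn,(j+1)n]}(-Y)\le\sigma\Big(u+\frac{g(jn/T)-\epsilon}u\Big)\Big\}.$$
By (G3) and (G4), the first has probability at least $\frac12\exp(-\frac12\int\nu\,\mathcal C\nu)$. By (G1), Lemma 4.1 and $nN/T\to0$, the second has probability at least $\exp(-N\int_0^1e^{-g}-o(N))$. Using (4.3), we conclude that
$$-\log p_T\le\tfrac12Nb^2u^2+N\int_0^1\big(b_0\rho g+e^{-g}\big)+o(N).$$
Let $g$ approach the continuous function $-\log(b_0\min(\rho,x))$ uniformly, and then let $x\to\infty$. The integral tends to $\chi(b_0)$. This proves (4.4), and the case $b_0=1$ is (4.5). ∎

## 5 Estimation from a positive record

In this section $\alpha\in\mathbb R$, $\beta>0$ and $x_0>0$ are fixed. Convergence in probability and in law refer to $P^+$.

**Theorem 5.1:** *Suppose that $\beta$ is known. Then, whatever the value of $\alpha$,*
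$$\sqrt{\log T}\;E^+|\hat\alpha_T-a_T|\to0 .$$

**Proof:** Let $|z|<1$ and $s=z\gamma u$. By (3.2),
$$E^+e^{sM_T}=e^{s^2w_T/2}\,\frac{p_T(\alpha+s,\beta)}{p_T(\alpha,\beta)}.$$
Put $\Xi=u(\hat\alpha_T-a_T)/\gamma$. Then $Nz\Xi=sM_T+sw_T(\alpha-\gamma u)+Nz\mathcal E_H$. Apply (4.4) with $b_0=1-z$ and with $b_0=1$. The quadratic terms cancel, and
$$\frac1N\log E^+e^{Nz\Xi}\to\chi(1)-\chi(1-z)+z\mathcal E_H=z+(1-z)\log(1-z).$$
The limit is $O(z^2)$. For $z>0$, Jensen's inequality gives
$$E^+|\Xi|\le\frac1{Nz}\log\big(E^+e^{Nz\Xi}+E^+e^{-Nz\Xi}\big).$$
Let $T\to\infty$ and then $z\downarrow0$. ∎

For the estimators of $\beta$ we must differentiate (4.5) in $\beta$. The inequality $A\ge2\beta R^*R$ supplies the concavity that justifies this. Put
$$\Lambda=w_T\log T=o(T),\qquad \varepsilon_T=\frac{a_T^2w_T}T\sim(2H-1)\Gamma(2H+1)\lambda_H\,\beta^{2-2H}\,T^{1-2H}\log T .$$

**Lemma 5.2:** *Let $\psi(\beta)=\log p_T(\alpha,\beta)$. Uniformly for $\beta$ in compact subsets of $(0,\infty)$,*
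$$E^+\Delta=\psi'(\beta)=O(\Lambda),\qquad E^+S=\operatorname{tr}R^*R+O(\Lambda),\qquad \operatorname{Var}^+\Delta+\operatorname{Var}^+S=O(T).$$
*For each fixed $\beta$, $E^+\Delta\sim-(1-H)T\varepsilon_T/\beta$.*

**Proof:** By self-similarity, $p_T$ is unchanged when $(T,\alpha,\beta,x_0)$ is replaced by $(\beta T,\alpha\beta^{H-1},1,x_0\beta^H)$. It is also monotone in $T$, $\alpha$ and $x_0$. So (4.5) gives $|\psi|=O(\Lambda)$ locally uniformly in $\beta$. By Lemma 3.1, $\|\bar\xi\|^2+\|\mu\|^2=O(\Lambda)$ in the same sense.

By (3.2),
$$e^{\psi(\beta+t)-\psi(\beta)}=E^+e^{t\Delta-t^2S/2}.\tag{5.1}$$
The variable $\Delta$ has exponential moments near zero, and $S\ge0$ has all moments. We may therefore differentiate, which gives
$$\psi'=E^+\Delta,\qquad \psi''=\operatorname{Var}^+\Delta-E^+S.$$

Let $D=\mathrm{Id}-\Sigma\ge0$. If $(\lambda_i,g_i)$ is an orthonormal eigensystem of $A$, then
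$$\Delta=-\int\mu\,dW-\frac12\sum_i\lambda_i\Big[\Big(\int g_i\,dW\Big)^2-1\Big].$$
Using $\|R\|\le1/\beta$, (2.4) and (3.5), we find
$$\begin{aligned}
\psi'&=-\langle\mu,\bar\xi\rangle-\tfrac12\langle A\bar\xi,\bar\xi\rangle+\tfrac12\operatorname{tr}AD=\tfrac12\operatorname{tr}AD+O(\Lambda),\\
E^+S&=\|\mu+R\bar\xi\|^2+\operatorname{tr}R^*R\Sigma=\operatorname{tr}R^*R-\operatorname{tr}R^*RD+O(\Lambda),\\
\operatorname{Var}^+\Delta&\le\|\mu+A\bar\xi\|^2+\tfrac12\operatorname{tr}A\Sigma A\le\operatorname{tr}R^*R+O(\Lambda).
\end{aligned}$$
By (2.4) again,
$$0\le\operatorname{tr}R^*RD\le\frac{\operatorname{tr}AD}{2\beta}=\frac{\psi'}\beta+O(\Lambda).\tag{5.2}$$
Hence $\psi''\le\psi'/\beta+O(\Lambda)$.

On any compact interval of $x>0$, the functions $\psi(\sqrt x)/\Lambda-Cx^2$ are therefore concave for a suitable $C$. By (4.5), they converge pointwise to the smooth function
$$-(2H-1)H\Gamma(2H)x^{1-H}-Cx^2 .$$
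By concavity, their derivatives converge locally uniformly in the interior. This proves both assertions about $E^+\Delta$. Then (5.2) gives the assertion about $E^+S$. Finally, $\nabla S=2R^*Q$, so (3.5) gives $\operatorname{Var}^+S\le4\beta^{-2}E^+S=O(T)$. ∎

**Theorem 5.3:** *Conditionally on $\Omega_T$, the following hold.*

*(i) If $\frac12<H\le\frac34$, then in probability*
$$\frac{\tilde\beta_T-\beta}{\varepsilon_T}\to2H,\qquad \frac{\hat\beta_T-\beta}{\varepsilon_T}\to-(2-2H).$$
*Both estimators are consistent, but $\sqrt T(\tilde\beta_T-\beta)\to+\infty$ and $\sqrt T(\hat\beta_T-\beta)\to-\infty$ in probability.*

*(ii) If $\frac34<H<1$, then $\sqrt T(\tilde\beta_T-\beta)$ and $\sqrt T(\hat\beta_T-\beta)$ converge in law to $N(0,2\beta)$.*

*(iii) For every $H\in(\frac12,1)$, $\sqrt{\log T}\,(\tilde\alpha_T-a_T)\to0$ in probability.*

**Proof:** By Theorem 5.1, $M_T/(a_Tw_T)\to1$ in $L^1(P^+)$. In particular $\langle\bar\xi,\phi\rangle\sim a_Tw_T$. By Lemma 3.1 and (4.5), $\|\bar\xi\|^2\le(1+o(1))a_T^2w_T$. Expanding the square, we get
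$$\|\bar\xi-a_T\phi\|^2=o(a_T^2w_T).$$
Lemmas 2.2 and 3.1 now give
$$E^+J=\langle\mu+R\bar\xi,\phi\rangle\sim\frac{a_Tw_T}\beta,\qquad \operatorname{Var}^+J\le\|R^*\phi\|^2\le\frac{w_T}{\beta^2}.$$
Hence $M_TJ/w_T=(1+o_P(1))T\varepsilon_T/\beta$ and $J^2/w_T=o_P(T)$. By Lemmas 2.2 and 5.2,
$$\frac ST\to\frac1{2\beta},\qquad \Delta=-(1-H+o(1))\frac{T\varepsilon_T}\beta+O_P(\sqrt T).$$
Substituting in (3.3) and (3.4), we obtain
$$\begin{aligned}\tilde\beta_T-\beta&=(2H+o_P(1))\,\varepsilon_T+O_P(T^{-1/2}),\\ \hat\beta_T-\beta&=(2H-2+o_P(1))\,\varepsilon_T+O_P(T^{-1/2}).\end{aligned}\tag{5.3}$$
Since $\sqrt T\varepsilon_T\to\infty$ when $H\le\frac34$, this proves (i). As $J/w_T=O_P(\sqrt{\log T})$, part (iii) follows from (3.4), (5.3) and Theorem 5.1.

Now let $H>\frac34$, so that $\Lambda=o(\sqrt T)$. Both normalized errors equal $2\beta\Delta/\sqrt T+o_P(1)$, and $\Delta/\sqrt T$ is tight. Fix $z\in\mathbb R$ and put
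$$\beta'=\beta+\frac z{\sqrt T},\qquad Z_T=\exp\Big(\frac{z\Delta}{\sqrt T}-\frac{z^2S}{2T}\Big).$$
By (5.1) and the locally uniform bound on $\psi'$, we have $E^+Z_T\to1$.

We check that $Z_T$ is uniformly integrable. For $x>0$,
$$E^+[Z_T;\,Z_T>x]=e^{\psi(\beta')-\psi(\beta)}\,P_{\alpha,\beta'}(Z_T>x\mid\Omega_T).$$
By (3.2) at $\beta'$, $\log Z_T=z\Delta'/\sqrt T+z^2S/(2T)$, where $\Delta'$ is the score at $\beta'$. The uniform bounds of Lemma 5.2 show that this is tight under $P_{\alpha,\beta'}(\cdot\mid\Omega_T)$. Uniform integrability follows.

Every subsequential limit in law $\Delta_\infty$ of $\Delta/\sqrt T$ thus satisfies $Ee^{z\Delta_\infty}=e^{z^2/(4\beta)}$ for all real $z$. So $\Delta_\infty$ has the law $N(0,1/(2\beta))$, which proves (ii). ∎

**Remarks:** Although $\tilde\alpha_T$ no longer estimates $\alpha$, it measures the bias of $\tilde\beta_T$. By (5.3) and Theorem 5.3(iii), the corrected estimator
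$$\tilde\beta_T-2H\lambda_HT^{1-2H}\tilde\alpha_T^2$$
has conditional error $o_P(\varepsilon_T)+O_P(T^{-1/2})$.

Two questions are not settled here. One is the limit law of $\tilde\beta_T$ after exact centering when $H\le\frac34$. The other is whether $\alpha$ can be estimated consistently from a positive record by maximizing the conditional likelihood.
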